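# THE MAXIMAL STUDENTIZED DEVIATION IN NEAREST NEIGHBOR REGRESSION WITH INFINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual confidence bands for a regression function rest on Gaussian approximations. We study the $k$-nearest neighbor estimator when the errors are i.i.d., centered, independent of the design, and attracted to a stable law of index $1<\alpha<2$ with any skewness. Suppose that the design density is continuous and positive near a compact set $B\subset R^d$ with positive volume and null boundary, and that $k/n\to0$ and $k/\log^2n\to\infty$. We prove that the maximum over $B$ of the self-normalized local error sum has a Gumbel limit. The same holds for the Studentized estimator if the regression function and the density are smooth and $k$ is a power of $n$ for which the bias is negligible. In that setting, normal-theory bands have limiting coverage 1 or 0 according as the skewness is below or above an explicit threshold. If the regression function is also bounded, permuting the raw responses gives an asymptotically exact band. Its average width tends to zero even when the estimator is not uniformly consistent.

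*MSC 2020 subject classifications.* Primary 62G15; secondary 62G08, 60G70, 60F10.

*Key words and phrases.* Nearest neighbor regression, stable distributions, self-normalized sums, Gumbel law, confidence bands, permutations.

## 1. Introduction.

When regression errors have infinite variance, one observation can dominate a local average. Studentizing repairs this at a fixed point, because the same observation then dominates the denominator. We ask how large the Studentized error becomes when all points are examined at once, and whether the answer yields a confidence band.

Let $Y_i=m(X_i)+Z_i$, $1\le i\le n$, with $X_i\in R^d$. Let $\mathcal N(x)$ be the set of indices of the $k=k_n$ design points closest to $x$ in Euclidean distance, ties going to the smaller index. Put
$$m_n(x)=\frac1k\sum_{i\in\mathcal N(x)}Y_i,\qquad s_n^2(x)=\sum_{i\in\mathcal N(x)}[Y_i-m_n(x)]^2,$$
and, with $0/0=0$,
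$$T_n(x)=\frac{k[m_n(x)-m(x)]}{s_n(x)},\qquad R_n(x)=\frac{\sum_{i\in\mathcal N(x)}Z_i}{\big(\sum_{i\in\mathcal N(x)}Z_i^2\big)^{1/2}}.\tag{1.1}$$
We write $\|\cdot\|_B$ for the supremum norm over $B$.

Mukerjee (1993) obtained two kinds of results for heavy-tailed errors. With a moment of order $r>1$, he showed that $\|m_n-m\|_B\to0$ a.s. if $k/(n^{1/r}\log n)\to\infty$ and $k/n\to0$. For errors attracted to a stable law, he showed that $T_n(x)$ converges at a fixed $x$ to the law of Logan, Mallows, Rice and Shepp (1973). He pointed out that this law has two unknown parameters, and that the conservative intervals suggested by Benjamini (1983) need symmetry. The distribution of $\|T_n\|_B$ is the question that joins his two results.

For light-tailed errors such questions go back to Bickel and Rosenblatt (1973) [see Johnston (1982), Bjerve, Doksum and Yandell (1985), Liu and Wu (2010), and Chernozhukov, Chetverikov and Kato (2014)]. The Gaussian approximations used there require at least a finite variance. Bands for $M$-smoothers [Härdle (1989)] tolerate heavy tails, but under skewed errors their target is in general not the mean. For moving self-normalized sums, Csörgő and Shao (1994) give a first-order strong law, and Walther and Perry (2022) give conservative bounds under symmetry. We know of no limit law for $\|T_n\|_B$ in the stable case.

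In Section 2 we prove a Gumbel law in every dimension and for the whole domain of attraction, with $1<\alpha<2$. The main tool is a ratio limit theorem that sharpens the logarithmic asymptotics of Shao (1997). In Section 3 we make the centering explicit under a second-order tail condition. In Section 4 we find how much skewness a normal-theory band can bear, and we construct an asymptotically exact band that estimates neither stable parameter. Section 5 contains concluding remarks.

## 2. The maximal deviation.

Let $\mu$ be the law of $X_1$. We use the following assumptions.

**(2.1)** The $Z_i$ are i.i.d. and independent of the $X_i$, and $EZ_1=0$. The function $G(t)=P(|Z_1|>t)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$, and $P(Z_1>t)/G(t)\to p\in[0,1]$. We put $q=1-p$.

**(2.2)** The $X_i$ are i.i.d. with density $g$. The set $B$ is compact, with positive volume and a boundary of volume zero, and $g$ is continuous and positive on a neighborhood of $B$.

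**(2.3)** $k/n\to0$ and $k/\log^2n\to\infty$.

Let $\psi(z)=z-z^2/2$ and $\nu_p(dz)=\alpha(p1_{z>0}+q1_{z<0})|z|^{-\alpha-1}dz$, and define
$$\kappa_p(s)=\int\big(e^{s\psi(z)}-1-sz\big)\,\nu_p(dz),\qquad s>0.\tag{2.4}$$
This function is smooth and strictly convex. Rescaling $z$ shows that $s^{-\alpha/2}\kappa_p(s)\to\int(e^{-z^2/2}-1)d\nu_p<0$ as $s\downarrow0$. It also shows that $s^{-\alpha}\kappa_p(s)$ increases to $\int(e^z-1-z)d\nu_p\in(0,\infty]$ as $s\to\infty$. Hence $\kappa_p$ has exactly one positive zero $\theta_p$, and $\kappa_p'(\theta_p)>0$. Put
$$\theta=\min(\theta_p,\theta_q),\qquad L=n\mu(B)/k .$$
At any single $x$, $R_n(x)$ is the self-normalized sum of $k$ i.i.d. errors. Let $t_n$ be the smallest $t$ with $P(|R_n(x)|>t)\le 1/(L\log^dL)$.

**THEOREM 2.1.** *Under (2.1)–(2.3), $t_n^2\sim2\theta^{-1}\log L$ and, for every real $y$,*
$$P\Big\{\frac\theta2\big(\|R_n\|_B^2-t_n^2\big)\le y\Big\}\to\exp(-He^{-y}).\tag{2.5}$$
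*The constant $H\in(0,\infty)$ depends only on $\alpha$, $|p-q|$ and $d$. It is given in (2.16).*

Thus the maximum behaves like that of $HL\log^dL$ independent self-normalized sums. We prove the theorem through a series of lemmas, the first of which compares the two tails. Let $\chi(\alpha)=a_0/a_1$, where
$$a_0=\int_0^\infty\frac{1-e^{-z^2/2}\cosh z}{z^{\alpha+1}}\,dz,\qquad a_1=\int_0^\infty\frac{z-e^{-z^2/2}\sinh z}{z^{\alpha+1}}\,dz .$$

**LEMMA 2.2.** *We have $0<\chi(\alpha)<1$, and $\theta_p-1$ has the sign of $\chi(\alpha)-(q-p)$. If $p<q$, then $\theta_p<\theta_q$.*

PROOF. For $z>0$ we have $\cosh z<e^{z^2/2}$ and $e^{-z-z^2/2}>1-z$, so $0<a_0<a_1$. The sign statement follows from $\kappa_p(1)=\alpha[(q-p)a_1-a_0]$. In particular $\theta_0<1<\theta_{1/2}$, so $\kappa_0(\theta_{1/2})>0$. Since $\kappa_p$ is affine in $p$, we have $\kappa_p(\theta_{1/2})=(1-2p)\kappa_0(\theta_{1/2})$. Thus $\theta_p<\theta_{1/2}<\theta_q$ when $p<q$. □

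Lemmas 2.3–2.8 concern the upper tail. In them $p$ is arbitrary and $\theta$ means $\theta_p$. Limits are taken along arbitrary sequences with $u\to\infty$ and $u/k\to0$, and are therefore uniform. The letters $c$ and $C$ denote positive constants that may change from line to line.

Choose $b\to0$ so that $kG(1/b)\kappa_p'(\theta)\sim u$. The same $b$ serves when $k$ and $u$ are changed by factors tending to 1. Put $\zeta_i=bZ_i$ and $\Pi=\nu_p/\kappa_p'(\theta)$. By Karamata's theorem,
$$(k/u)\,Ef(\zeta_1)\to\int f\,d\Pi\tag{2.6}$$
whenever $f$ has finitely many discontinuities and $|f(z)|\le C\min(z^2,|z|)$.

Let $\mathcal F$ consist of the functions $f$ that are bounded above, have finitely many discontinuities, and satisfy $f(z)=sz+O(z^2)$ at 0 for some real $s$. Since $E\zeta_1=0$, (2.6) gives
$$(k/u)\log Ee^{f(\zeta_1)}\to\Lambda(f):=\int\big(e^{f(z)}-1-sz\big)\,\Pi(dz),\qquad f\in\mathcal F.\tag{2.7}$$
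For $f(z)=sz-wz^2/2$ with $w>0$ we write $\Lambda(s,w)$. Then
$$\Lambda(\lambda s,\lambda^2w)=\lambda^\alpha\Lambda(s,w),\qquad\Lambda(\theta,\theta)=0,\qquad\nabla\Lambda(\theta,\theta)=(2,-1).\tag{2.8}$$
For the gradient, note that at $(\theta,\theta)$ the scaling relation gives $\Lambda_s+2\Lambda_w=0$, and the normalization of $\Pi$ gives $\Lambda_s+\Lambda_w=1$.

For an index set $I$ write $f[I]=\sum_{i\in I}f(\zeta_i)$, $S(I)=\sum_I\zeta_i$ and $Q(I)=\sum_I\zeta_i^2$. Put
$$M(I)=\frac{S(I)_+^2}{2Q(I)}=\sup_{\lambda\ge0}\sum_{i\in I}\psi(\lambda\zeta_i),\qquad\Psi_k(u)=P\{M(\{1,\dots,k\})>u\}.$$
Neither quantity depends on $b$. When $M(I)>0$, the supremum is attained at $\lambda(I)=S(I)/Q(I)$. For $0<\eta<1$ call $I$ *$\eta$-typical* if $|S(I)-2u|+|Q(I)-2u|<\eta u$. This implies
$$|\lambda(I)-1|\le\eta\quad\text{and}\quad\psi[I]>(1-\eta)u.\tag{2.9}$$

A *scheme* $(I,J,\mathcal W)$ consists of disjoint nonrandom index sets with $|I|\sim k$ and $|J|=O(k/u)$, together with a nonempty class $\mathcal W$ of subsets of $J$ of bounded VC dimension.

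**LEMMA 2.3.** *For any scheme and any $f\in\mathcal F$, $E\exp(\max_{W\in\mathcal W}f[W])=O(1)$. For any bounded $f$,*
$$E\max_{W\in\mathcal W}|f[W]-Ef[W]|\le C\big(|J|\,Ef^2(\zeta_1)\big)^{1/2}.$$

PROOF. For real $x_i$ and independent random signs $\epsilon_i$, let $V=\max_W|\sum_W\epsilon_ix_i|$. Dudley's entropy bound for VC classes gives $EV\le C(\sum_J x_i^2)^{1/2}$ [van der Vaart and Wellner (1996), Corollary 2.2.8 and Theorem 2.6.4]. By symmetrization this proves the second claim.

The bounded differences inequality now gives $Ee^{2V}\le C\exp(3\sum_J x_i^2)$. In the first claim we may replace $f$ by $\max(f,-1)$. Then $Ef(\zeta_1)$ and $Ef^2(\zeta_1)$ are $O(u/k)$ by (2.6). Symmetrization bounds the expectation by $C(Ee^{3f^2(\zeta_1)})^{|J|}\le C(1+Cu/k)^{|J|}=O(1)$. □

**LEMMA 2.4.** *For each $\eta$ there is $c>0$ such that, for any scheme,*
$$P\{\text{for some }W\in\mathcal W,\ M(I\cup W)>u\text{ and }I\cup W\text{ is not }\eta\text{-typical}\}=O(e^{-(\theta+c)u}).$$

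PROOF. By Markov's inequality, (2.7) and Lemma 2.3,
$$P\{\max_Wf[I\cup W]>au\}\le\exp\{-[a-\Lambda(f)+o(1)]u\},\qquad f\in\mathcal F.$$
It therefore suffices to find finitely many pairs $(f,a)$ with $a-\Lambda(f)>\theta$ such that every atypical set with $M>u$ satisfies $f[\,\cdot\,]>au$ for one of them. For such a set put $(x,y)=(S/u,Q/u)$. Then $x>0$ and $x^2>2y$.

Choose $w$ with $\Lambda(0,w)\le-\theta-2$, which is possible by scaling. The pair $(-wz^2/2,-1)$ covers the case $y<2/w$.

Next choose $A$ so large that $f=(2\theta+4)1_{|z|>A}$ has $\Lambda(f)\le1$. With $a=\theta+2$, this covers the case where more than $u/2$ of the $|\zeta_i|$ exceed $A$. Otherwise, by the Cauchy–Schwarz inequality, these terms contribute at most $(uQ/2)^{1/2}<S/2$ to $S$. So for a large $x_1$ the pair $(z1_{|z|\le A},x_1/2)$ covers the rest of the case $x>x_1$.

The remaining points $(x,y)$ lie in a compact subset of $\{x>0,\ y>0,\ x^2\ge2y\}\setminus\{(2,2)\}$. For such a point put $\lambda=x/y$. The function $sx-wy/2-\Lambda(s,w)$ takes the value $\theta x^2/(2y)\ge\theta$ at $(s,w)=(\lambda\theta,\lambda^2\theta)$. If its supremum were $\theta$, then $x^2=2y$ and its gradient would vanish there. By (2.8) this would give $x=2\lambda^{\alpha-1}$ and $y=2\lambda^{\alpha-2}$, hence $\lambda^\alpha=1$ and $(x,y)=(2,2)$. So the supremum exceeds $\theta$. The point therefore lies in an open half-plane $\{sx-wy/2>a\}$ with $a-\Lambda(s,w)>\theta$, and finitely many such half-planes suffice. □

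Part (a) of the next lemma is due to Shao (1997). Its proof is short at this stage, so we include it.

**LEMMA 2.5.** (a) $\log\Psi_k(u)\sim-\theta u$. (b) *For every real $y$, $\Psi_k(u+y)/\Psi_k(u)\to e^{-\theta y}$.*

PROOF. Let $I=\{1,\dots,k\}$ and $I'=\{1,\dots,k-1\}$.

(a) The upper bound follows from Lemma 2.4, (2.9) and Markov's inequality for $e^{\theta\psi[I]}$. For the lower bound, tilt the law of each $\zeta_i$ by $e^{s\psi}$ with $s>\theta$. Under the tilted law, $\psi[I]/u\to\kappa_p'(s)/\kappa_p'(\theta)>1$ in probability, by (2.6) and Chebyshev's inequality. Hence
$$\Psi_k(u)\ge P(\psi[I]>u)\ge\exp\{-u[s\kappa_p'(s)-\kappa_p(s)]/\kappa_p'(\theta)-o(u)\}.$$
Now let $s\downarrow\theta$.

(b) Fix $y>\varepsilon>0$. The function $\psi$ maps both $(-\infty,0)$ and $(2,\infty)$ onto $(-\infty,0)$. So there are $\eta>0$ and a compact interval $U\not\ni0$ with $\Pi(U)>0$ such that
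$$|\psi(\lambda z)+y|\le\varepsilon\qquad\text{for }z\in U,\ |\lambda-1|\le\eta .$$
Let $n_U=\#\{i\le k:\zeta_i\in U\}$ and $\beta=\int_Ue^{\theta\psi}d\Pi$. Since $\Lambda(\theta\psi+s1_U)=(e^s-1)\beta$, for $s>0$ we have
$$P\{\psi[I]>(1-\eta')u,\ n_U>(\beta+\varepsilon')u\}\le\exp\{-u[\theta(1-\eta')+s(\beta+\varepsilon')-(e^s-1)\beta+o(1)]\}.$$
Given $\varepsilon'>0$, the limit of the bracket exceeds $\theta$ if first $s$ and then $\eta'$ are taken small. A negative $s$ treats $n_U<(\beta-\varepsilon')u$ in the same way. By Lemma 2.4 and (2.9), the event $\{M(I)>u,\ |n_U-\beta u|>\varepsilon'u\}$ therefore has probability $O(e^{-(\theta+c)u})$.

All moments of $n_U/u$ are bounded. By Hölder's inequality and (a), an event this small contributes $o(\Psi_k(u))$ to the expectation of $n_U$. By exchangeability,
$$kP\{\zeta_k\in U,\ M(I)>u\}=E[n_U;M(I)>u]\sim\beta u\Psi_k(u).\tag{2.10}$$
This remains true if we also require $I$ to be $\eta$-typical.

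Suppose $\zeta_k\in U$. If $M(I)>u$ and $|\lambda(I)-1|\le\eta$, then $M(I')>u+y-\varepsilon$. If $M(I')>u+y+\varepsilon$ and $|\lambda(I')-1|\le\eta$, then $M(I)>u$. Since $kP(\zeta_k\in U)\sim u\Pi(U)$, relation (2.10), Lemma 2.4 and (a) give
$$\limsup\frac{\Psi_{k-1}(u+y+\varepsilon)}{\Psi_k(u)}\le\frac\beta{\Pi(U)}\le\liminf\frac{\Psi_{k-1}(u+y-\varepsilon)}{\Psi_k(u)} .$$
The middle term lies between $e^{-\theta(y+\varepsilon)}$ and $e^{-\theta(y-\varepsilon)}$. As $y$ and $\varepsilon$ are arbitrary, $\Psi_{k-1}(u+y)/\Psi_k(u)\to e^{-\theta y}$ for every $y>0$. Taking the ratio for two values of $y$ and shifting $u$ proves (b). □

Iterating (b) in unit steps gives, eventually,
$$\Psi_k(u-y)\le Ce^{2\theta y}\Psi_k(u)\quad(y\ge0),\qquad\Psi_k(u+y)\le Ce^{-\theta y/2}\Psi_k(u)\quad(0\le y\le u).\tag{2.11}$$
When $u-y$ is below a fixed constant, the first bound follows instead from (a).

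**LEMMA 2.6.** *For any scheme,*
$$P\{\max_WM(I\cup W)>u\}=\big[E\exp(\theta\max_W\psi[W])+o(1)\big]\,\Psi_{|I|}(u).$$

PROOF. Let $\psi_\eta(z)=z-(1-\eta)z^2/2$ and $\Delta(\eta)=\max_W\psi_\eta[W]$. For $|\lambda-1|\le\eta\le1/2$,
$$\lambda\psi_{-\eta}(z)\le\psi(\lambda z)\le\lambda\psi_\eta(z).\tag{2.12}$$
Put $\Delta^+=\Delta(\eta)+\eta|\Delta(\eta)|$ and $\Delta^-=\Delta(-\eta)-\eta|\Delta(-\eta)|$. These are independent of $(\zeta_i)_{i\in I}$. By Lemma 2.3, $Ee^{s\Delta^\pm}=O(1)$ for every $s>0$, uniformly in $\eta\le 1/2$.

If $I\cup W$ is $\eta$-typical, then $M(I\cup W)\le M(I)+\Delta^+$ by (2.12). If $|\lambda(I)-1|\le\eta$, then $\max_WM(I\cup W)\ge M(I)+\Delta^-$.

The monotone function $y\mapsto\Psi_{|I|}(u-y)/\Psi_{|I|}(u)$ tends to $e^{\theta y}$ uniformly on each half-line $(-\infty,A]$, and it is dominated as in (2.11). Apply Lemma 2.4 to the scheme at level $u$, and to $I$ alone at level $u-A$ for arbitrarily large $A$. It follows that the probability in the lemma, divided by $\Psi_{|I|}(u)$, lies between $Ee^{\theta\Delta^-}+o(1)$ and $Ee^{\theta\Delta^+}+o(1)$.

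Finally, $|\Delta(\pm\eta)-\Delta(0)|\le\eta Q(J)/2$, and $Q(J)$ is tight by (2.6). By uniform integrability, $\limsup|Ee^{\theta\Delta^\pm}-Ee^{\theta\Delta(0)}|$ tends to 0 with $\eta$. □

Take $\mathcal W=\{J\}$. Since $Ee^{\theta\psi[J]}\to1$, we get $\Psi_{k'}(u)\sim\Psi_k(u)$ whenever $k-k'=O(k/u)$. By iteration,
$$\Psi_{k'}(u)\le Ce^{\theta j/8}\Psi_k(u)\qquad\text{if }k/2\le k'=k-jk/u\le k.\tag{2.13}$$

We now turn to the design. Consider the sets $A$ obtained by intersecting a rectangle with a ball, or with a difference of two balls, the balls being open or closed. They form a VC class. By the relative deviation inequalities of Vapnik and Chervonenkis [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1], with probability tending to 1 every such $A$ satisfies
$$|\#\{i:X_i\in A\}-n\mu(A)|\le C\big(\sqrt{n\mu(A)\log n}+\log n\big).\tag{2.14}$$
It suffices to prove our theorems along an arbitrary sequence of designs obeying (2.14), and we condition on one. We also take $u=O(\log n)$, so that $\log n=o(k/u)$.

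Let $r(x)$ be the distance from $x$ to its $k$th neighbor, and let $v_d$ be the volume of the unit ball. The function $r$ is 1-Lipschitz, and $nv_dg(x)r(x)^d\sim k$ uniformly near $B$. Each $\mathcal N(x)$ has the form $\{i:|X_i-x|^2+\varepsilon i\le t\}$. The functions of $i$ involved lie in a linear space of dimension $d+3$. So the sets $\mathcal N(x)$ form a class of VC dimension at most $d+3$, and there are at most $(n+1)^{d+3}$ of them.

For a fixed integer $K\ge1$, a *$K$-cell* is a cube $\Gamma=x_0+\rho[0,K]^d$ near $B$ with $\rho\sim r(x_0)/u$. Write $X_i=x_0+(r(x_0)+\rho h_i)\omega_i$ with $|\omega_i|=1$. Put $D=3K\sqrt d$, $I=\{i:h_i<-D\}$ and $J=\{i:|h_i|\le D\}$. Because $r$ is 1-Lipschitz, $I\subset\mathcal N(x)\subset I\cup J$ for $x\in\Gamma$. By (2.14), the class $\mathcal W=\{\mathcal N(x)\setminus I:x\in\Gamma\}$ completes a scheme.

Let $\sigma$ be the uniform measure on the unit sphere with total mass $d$. Let $(\tilde\omega_j,\tilde h_j,z_j)$ be the points of a Poisson process with intensity $\sigma\times\mathrm{Leb}_{[-D,D]}\times\Pi$. For $\varepsilon>0$ define
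$$\Delta_{K,\varepsilon}=\max_{t\in[0,K]^d}\sum_j\psi(z_j)\,1(|z_j|>\varepsilon,\ \tilde h_j\le\tilde\omega_j\cdot t)-dD\int_{|z|>\varepsilon}z\,\Pi(dz).$$

**LEMMA 2.7.** *As $\varepsilon\downarrow0$, $\Delta_{K,\varepsilon}$ converges in law to a variable $\Delta_K$, and $H_K:=Ee^{\theta\Delta_K}\in[1,\infty)$. Uniformly over $K$-cells,*
$$P\{\max_{x\in\Gamma}M(\mathcal N(x))>u\}\sim H_K\Psi_k(u).$$

PROOF. By (2.14), $(u/k)\sum_{i\in J}\delta_{(\omega_i,h_i)}$ converges weakly to $\sigma\times\mathrm{Leb}_{[-D,D]}$. For $x=x_0+\rho t\in\Gamma$ write $r(x)=r(x_0)+\rho e(t)$. Then $|e(t)|\le K\sqrt d$ and $e(0)=0$. Uniformly in $t$ and $i\in J$,
$$|X_i-x|=r(x_0)+\rho\,[h_i-\omega_i\cdot t+o(1)].$$
Since $\int\omega\,d\sigma=0$, it follows that $|\mathcal N(x)\setminus I|=(k/u)[d(D+e(t))+o(1)]$. But this number equals $k-|I|$ for every $t$. Hence $e(t)\to0$ uniformly. Membership of $i\in J$ in $\mathcal N(x)$ is therefore decided by the inequality $h_i\le\omega_i\cdot t+o(1)$.

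Split $\psi[W]$ according as $|\zeta_i|\le\varepsilon$ or $|\zeta_i|>\varepsilon$. By (2.6) and $E\zeta_1=0$, the mean of the first part tends to $-dD\int_{|z|>\varepsilon}z\,d\Pi+O(\varepsilon^{2-\alpha})$. By Lemma 2.3, its maximal deviation from the mean has expectation at most $C\varepsilon^{1-\alpha/2}+o(1)$.

The points $(\omega_i,h_i,\zeta_i)$ with $i\in J$ and $|\zeta_i|>\varepsilon$ converge in law to the finite Poisson process in the definition of $\Delta_{K,\varepsilon}$. For signs $\epsilon_j=\pm1$ attached to its points, consider
$$\max_{t\in[0,K]^d}\min_j\epsilon_j(\tilde\omega_j\cdot t-\tilde h_j).$$
This quantity decreases at unit rate as $(\tilde h_j)$ moves in the direction $(\epsilon_j)$, so it is a.s. nonzero. Thus each subset of the points is either cut out with a margin by some $t$, or cannot be cut out even approximately. The maximum of the second part therefore converges in law to the maximum in $\Delta_{K,\varepsilon}$.

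Letting $\varepsilon\downarrow0$ and using the completeness of the Prokhorov metric, we see that $\max_W\psi[W]$ and $\Delta_{K,\varepsilon}$ have a common limit law. Lemma 2.3 gives uniform integrability, and Lemma 2.6 gives the asymptotic formula. Comparison with a single $x$ shows that $H_K\ge1$. □

Fix $\eta<1/4$ with $\theta\eta<c_0/2$, where $c_0=-\max\{\Lambda(0,\theta),\Lambda(\theta/2,\theta/2)\}>0$. Let $A(\Gamma)$ be the event that, for some $x\in\Gamma$, the set $\mathcal N(x)$ is $\eta$-typical and $M(\mathcal N(x))>u$. By Lemmas 2.4 and 2.7, $P(A(\Gamma))\sim H_K\Psi_k(u)$. We write $A^-(\Gamma)$ and $\Psi_k^-$ for the corresponding objects built from the errors $-Z_i$.

**LEMMA 2.8.** *Let $\Gamma$ and $\Gamma'$ be 1-cells whose corners $x_0,x_0'$ are at distance $j\rho$, with $j=O(u)$. Then*

(a) $P(A(\Gamma)\cap A(\Gamma'))\le Ce^{-cj}\Psi_k(u)$;

(b) *if $p=q$, then $P(A(\Gamma)\cap A^-(\Gamma'))=O(e^{-(\theta+c)u})$.*

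PROOF. (a) We may assume that $j$ exceeds a large constant. Primes refer to $\Gamma'$. Of the neighbor balls at $x_0$ and $x_0'$, the larger has volume at least $cr(x_0)^{d-1}j\rho$ outside the smaller. The two differences of $\mathcal N(x_0)$ and $\mathcal N(x_0')$ have the same size, so by (2.14) each has at least $cjk/u$ elements. After discarding $J$ and $J'$, we can choose $F\subset I'\setminus(I\cup J)$ with $|F|=lk/u$ and $cj\le l\le u/4$.

The sum $\psi_{1/2}[F]$ is independent of $A(\Gamma)$. We have $s+\Lambda(s,s/2)=s+s^{\alpha/2}\Lambda(\sqrt s,1/2)<0$ for small $s>0$, so Markov's inequality gives $P(\psi_{1/2}[F]>-l)\le e^{-cl}$.

Suppose instead that $\psi_{1/2}[F]\le-l$ and that $A(\Gamma')$ occurs. By (2.12),
$$M(I'\setminus F)>u+l/2-3\Delta'/2,\qquad\Delta'=\max\big(0,\max_{W\in\mathcal W'}\psi_{1/2}[W]\big).$$
By (2.11), (2.13) and Lemma 2.3, this has probability at most $Ce^{-\theta l/4+\theta l/8}Ee^{3\theta\Delta'}\Psi_k(u)\le Ce^{-\theta l/8}\Psi_k(u)$. Adding the two cases proves (a).

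(b) Put $\check\psi(z)=\psi(-z)$. By (2.9) the probability is at most
$$e^{-\theta(1-\eta)u}\,E\exp\Big\{\frac\theta2\Big(\max_{x\in\Gamma}\psi[\mathcal N(x)]+\max_{x\in\Gamma'}\check\psi[\mathcal N(x)]\Big)\Big\}.$$
The indices in $J\cup J'$ contribute a bounded factor, by the Cauchy–Schwarz inequality and Lemma 2.3. Every other index in $I\cup I'$ contributes $Ee^{-\theta\zeta_1^2/2}$ or $Ee^{\theta\psi(\pm\zeta_1)/2}$. Each of these is at most $\exp\{-(c_0+o(1))u/k\}$, and there are at least $k-o(k)$ such indices. The choice of $\eta$ completes the proof. □

PROOF OF THEOREM 2.1. Changing the sign of the errors if necessary, assume $p\le q$. Then $\theta=\theta_p$ by Lemma 2.2. We have $P(R_n(x)^2>2u)=\Psi_k(u)+\Psi_k^-(u)$, so Lemma 2.5(a) gives $\theta t_n^2/2\sim\log L$. At the level $u=t_n^2/2+y/\theta$, Lemma 2.5(b) gives
$$\Psi_k(u)+\Psi_k^-(u)\sim e^{-y}/(L\log^dL).\tag{2.15}$$

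Divide $R^d$ into equal cubes whose side tends to 0 but is of larger order than $(k/n)^{1/d}$. On each cube meeting $B$, the function $r$ is constant up to a factor $1+o(1)$. So each such cube can be divided into equal $K$-cells. The number of cells inside $B$ and the number meeting $B$ are both asymptotic to
$$\int_B\Big(\frac u{Kr(x)}\Big)^ddx\sim v_dLu^dK^{-d}.$$
By Lemmas 2.4 and 2.7, atypical exceedances and exceedances in boundary cells have total probability $o(1)$. If $p<q$, so do exceedances of negative sign, because then $\Psi_k^-(u)=o(\Psi_k(u))$. There remain the events $A(\Gamma)$ for $\Gamma\subset B$, together with the $A^-(\Gamma)$ if $p=q$. The sum of their probabilities tends to $v_d\theta^{-d}K^{-d}H_Ke^{-y}$.

We use Theorem 1 of Arratia, Goldstein and Gordon (1989). Suppose that each event $A_i$ of a finite family is independent of the collection of its non-neighbors. Then the probability that none occurs differs from $\exp\{-\sum P(A_i)\}$ by at most $b_1+b_2$. Here $b_1$ sums $P(A_i)P(A_j)$ over neighboring pairs, including $i=j$, and $b_2$ sums $P(A_i\cap A_j)$ over distinct neighboring pairs.

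Call two of our events neighbors if their cells are within $C(k/n)^{1/d}$ of each other, with $C$ large enough that non-neighbors involve disjoint sets of errors. Each event has $O(u^d)$ neighbors, so $b_1\to0$. Pairs of opposite sign contribute $o(1)$ to $b_2$ by Lemma 2.8(b).

For pairs of equal sign, split every $K$-cell into $K^d$ 1-cells. A $K$-cell contains at most $2dK^{d-1}$ of these at distance $i\rho$ from its boundary. By Lemma 2.8(a), each of them contributes at most $Ce^{-ci}(\Psi_k(u)+\Psi_k^-(u))$ when paired with all 1-cells in neighboring $K$-cells. Hence $\limsup b_2\le C/K$ with $C$ free of $K$, and
$$\limsup_n\big|P(\|R_n\|_B^2\le2u)-\exp(-v_d\theta^{-d}K^{-d}H_Ke^{-y})\big|\le C/K .$$

The union bound over the 1-cells of a $K$-cell gives $H_K\le K^dH_1$. The inequality $P(\bigcup A_i)\ge(\sum P(A_i))^2/\sum_{i,j}P(A_i\cap A_j)$ and Lemma 2.8(a) give $H_K\ge cK^d$. The probability in the last display does not involve $K$. Therefore
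$$H=v_d\theta^{-d}\lim_{K\to\infty}K^{-d}H_K\tag{2.16}$$
exists in $(0,\infty)$, and (2.5) follows. □

To pass from $R_n$ to $T_n$ we add two assumptions.

**(2.17)** On a neighborhood of $B$, $g$ is Lipschitz and $m$ has a Lipschitz gradient.

**(2.18)** $\log k/\log n\to\delta$, where $0<\delta<[1+d/2-d/(2\alpha)]^{-1}$.

The *Student ratio* of $k$ numbers is their sum divided by the square root of their centered sum of squares.

**LEMMA 2.9.** *Assume (2.1), (2.2) and (2.18). Let $e_i(x)$ be random variables such that, for some $\gamma>0$,*
$$\sup_{x\in B}\Big\{\Big|\sum_{i\in\mathcal N(x)}e_i(x)\Big|+\sqrt k\max_{i\in\mathcal N(x)}|e_i(x)|\Big\}=O_p(k^{1/\alpha}n^{-\gamma}).$$
*Then the Student ratio of $\{Z_i+e_i(x):i\in\mathcal N(x)\}$ equals $R_n(x)+o_p(1/\log n)$, uniformly on $B$.*

PROOF. We may take $\gamma<\delta/\alpha$. Then $a_n=k^{1/\alpha}n^{-\gamma/2}$ satisfies $kG(a_n)=n^{\alpha\gamma/2+o(1)}$. Except with probability at most $(n+1)^{d+3}e^{-kG(a_n)}\to0$, every $\mathcal N(x)$ contains an index with $|Z_i|>a_n$. Divide the numerator and denominator of the Student ratio by $(\sum_{\mathcal N(x)}Z_i^2)^{1/2}$. They become $R_n(x)+O_p(n^{-\gamma/2})$ and $(1-R_n^2(x)/k)^{1/2}+O_p(n^{-\gamma/2})$, uniformly in $x$. The lemma follows, since $\|R_n\|_B^2=O_p(\log n)$ by Theorem 2.1. □

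**THEOREM 2.10.** *Under (2.1), (2.2), (2.17) and (2.18), $\|T_n\|_B^2-\|R_n\|_B^2\to0$ in probability. Hence (2.5) holds for $T_n$.*

PROOF. We apply Lemma 2.9 with $e_i(x)=m(X_i)-m(x)$. Write $r=r(x)$. Each coordinate of $\sum_{\mathcal N(x)}(X_i-x)$ is an integral, over $0<s<r$, of the difference between the counts in two opposite caps of the neighbor ball, cut off at distance $s$ from $x$. By (2.14) and the Lipschitz property of $g$, that difference is $O(kr+\sqrt{k\log n})$. Taylor's formula now gives, uniformly on $B$,
$$\sum_{i\in\mathcal N(x)}e_i(x)=O\big(k(k/n)^{2/d}+\sqrt{k\log n}\big).$$
By (2.18) and $\alpha<2$, this is $O(k^{1/\alpha}n^{-\gamma})$ for some $\gamma>0$. The same is true of $\sqrt k\max|e_i(x)|$. □

**REMARKS 2.11.** (i) The constant $\theta_p/2$ is the exponent conjectured by Logan, Mallows, Rice and Shepp (1973) and established on the logarithmic scale by Shao (1997). That scale is too coarse for a limit law. The saddlepoint formula of Jing, Shao and Zhou (2004) is precise, but it concerns fixed $u/k$ and assumes a smooth error law. Lemma 2.5(b) needs only (2.1).

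(ii) The counting argument in Lemma 2.5(b) follows the idea behind the ratio limit theorem of Chung and Erdős (1951). The splitting of large terms in Lemma 2.4 comes from Griffin and Kuelbs (1989) and Shao (1997), and the representation of $M$ as a supremum is of the kind used by Shao. The use of cells and double sums is the method of Pickands (1969). Chan (2009) applied it to unnormalized moving sums of marks with exponential moments. The field defining $\Delta_K$ is an analogue of his Poisson field on the boundary of the window.

(iii) The range of $\delta$ in (2.18) is the one allowed in Mukerjee's pointwise theorem, so uniformity costs no power of $n$. For every $\alpha\in(1,2)$ it contains $(0,4/(4+d)]$. The classical choice $k\approx n^{4/(4+d)}$ can thus be used without knowing $\alpha$.

## 3. Explicit centering.

Suppose that, for some $a>0$ and $\gamma>0$, as $t\to\infty$,
$$P(Z_1>t)=apt^{-\alpha}+O(t^{-\alpha-\gamma}),\qquad P(Z_1<-t)=aqt^{-\alpha}+O(t^{-\alpha-\gamma}).\tag{3.1}$$
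This holds for centered stable and Pareto laws, and for the $t$ law with $\alpha$ degrees of freedom.

**THEOREM 3.1.** *Assume (2.1) and (3.1).*

(a) *If $u\to\infty$ and $u=O(\log k)$, then $\Psi_k(u)\sim e^{-\theta_pu}/(\alpha\sqrt{\pi\theta_pu})$.*

(b) *Assume also (2.2), (2.17) and (2.18). Let $w=2$ if $p=q$, and $w=1$ otherwise. Then*
$$P\Big\{\frac\theta2\|T_n\|_B^2-\log L-\Big(d-\frac12\Big)\log\log L\le y\Big\}\to\exp\Big(-\frac{wH}{\alpha\sqrt\pi}e^{-y}\Big).$$

PROOF. (a) Write $\theta=\theta_p$, choose $b$ so that $kab^\alpha\kappa_p'(\theta)=u$, and put $A_\lambda=\sum_{i\le k}\psi(\lambda\zeta_i)$. We evaluate
$$\Omega=\int_{1/2}^{3/2}P(A_\lambda>u)\,d\lambda$$
in two ways.

First, $A_\lambda=M-Q(\lambda-S/Q)^2/2$ when $S>0$. Suppose that $M>u$ and that the sample is $\eta$-typical with $\eta$ small. Then $\{\lambda:A_\lambda>u\}$ is a subinterval of $[1/2,3/2]$ of length $2\sqrt{2(M-u)/Q}$. Given this event, $M-u$ converges in law to an exponential variable with rate $\theta$, by Lemma 2.5. Its moments converge by (2.11). Atypical samples are negligible by Lemma 2.4. Letting $\eta\downarrow0$, we obtain
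$$\Omega\sim\sqrt{\pi/(\theta u)}\;\Psi_k(u).\tag{3.2}$$

For the second evaluation, reduce $\gamma$ so that $\alpha+\gamma<2$. Let $f$ be continuously differentiable with $f(0)=0$ and $|f'(z)|\le C\min(|z|,1)$. Integration by parts and (3.1) give
$$kEf(\lambda\zeta_1)=u\lambda^\alpha\int f\,d\Pi+O(ub^\gamma),$$
and $ub^\gamma\to0$. This and the following estimates are uniform in $\lambda\in[1/2,3/2]$. Let $P_\lambda$ be the law tilted by $e^{\theta A_\lambda}$. Taking $f=e^{\theta\psi}-1-\theta z$ and $f=\psi e^{\theta\psi}-z$ shows that
$$Ee^{\theta A_\lambda}\to1,\qquad E_\lambda A_\lambda=u\lambda^\alpha+o(1).$$
Under $P_\lambda$ the summands are i.i.d., with third absolute moment $O(u/k)$. Also $\operatorname{Var}_\lambda A_\lambda\sim v\lambda^\alpha u$, where $v=\int\psi^2e^{\theta\psi}d\Pi$.

Let $V,V'$ be two of the summands, and fix $T\ge1$. We have $|V'|\le1/(6T)$ with probability tending to 1, and $1/(3T)\le|V|\le1/(2T)$ with probability at least $c_Tu/k$. Since $1-|E_\lambda e^{itV}|^2=E_\lambda[1-\cos t(V-V')]$, it follows that
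$$|E_\lambda e^{itV}|\le\exp(-c_T'\,t^2u/k),\qquad|t|\le T.\tag{3.3}$$
Esseen's inequality bounds the mass of a unit interval by a constant times the integral over $[-1,1]$ of the modulus of the characteristic function. By (3.3), each half of the sum $A_\lambda$ therefore gives mass $O(u^{-1/2})$ to every unit interval. If $A_\lambda$ is far from its mean, so is one of its two halves. Chebyshev's inequality for that half gives
$$P_\lambda(x<A_\lambda\le x+1)\le Cu^{-1/2}\big[1+(x-E_\lambda A_\lambda)^2/u\big]^{-1}.\tag{3.4}$$

Put $\lambda=1+s/\sqrt u$, and let $\phi_v$ be the $N(0,v)$ density. Lyapunov's theorem, (3.3) and Fourier inversion give
$$\sqrt u\,E_\lambda h(A_\lambda-u)\to\phi_v(\alpha s)\int h$$
for continuous integrable $h$ with compactly supported Fourier transform. Convergence for these functions implies convergence for indicators of bounded intervals [Breiman (1968), Section 10.2]. By (3.4) it extends to $h(x)=e^{-\theta x}1_{x>0}$, for which the left side is at most $C/(1+s^2)$. For this $h$ we have $P(A_\lambda>u)=(1+o(1))e^{-\theta u}E_\lambda h(A_\lambda-u)$. Dominated convergence gives
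$$\Omega\sim\frac{e^{-\theta u}}{\theta u}\int\phi_v(\alpha s)\,ds=\frac{e^{-\theta u}}{\alpha\theta u}.$$
Comparison with (3.2) proves (a).

(b) Apply (a) to both signs in (2.15). This gives
$$\theta t_n^2/2=\log L+(d-\tfrac12)\log\log L+\log[w/(\alpha\sqrt\pi)]+o(1),$$
and the result follows from Theorem 2.10. □

With $u=t^2/2$, the expression in (a) is asymptotic to $(2/\alpha)[1-\Phi(\sqrt{\theta_p}\,t)]$. This is the Gaussian form of tail that Logan, Mallows, Rice and Shepp (1973) predicted for their limit law.

## 4. Confidence bands.

We consider bands of the form
$$m_n(x)\pm c_ns_n(x)/k,\qquad x\in B.\tag{4.1}$$
Finite-variance theory prescribes $c_n^2\sim2\log L$. One might hope that heavy tails only make this choice conservative. The outcome is decided by the skewness.

**THEOREM 4.1.** *Assume the conditions of Theorem 2.10, and let $c_n\sim\sqrt{2\log L}$. The probability that (4.1) covers $m$ on all of $B$ tends to 1 if $|p-q|<\chi(\alpha)$, and to 0 if $|p-q|>\chi(\alpha)$.*

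PROOF. By Theorem 2.10, $\|T_n\|_B^2/c_n^2\to1/\theta$ in probability. By Lemma 2.2, $\theta-1$ has the sign of $\chi(\alpha)-|p-q|$. □

For example, $\chi(3/2)\approx0.17$, and $\chi(\alpha)\to0$ as $\alpha\downarrow1$. Errors that are bounded below have $p=1$, so for them the limiting coverage is 0 for every $\alpha\in(1,2)$.

We now calibrate the band from the data. Fix integers $1\le l\le N$. Let $\tau_1,\dots,\tau_N$ be independent uniform permutations of $\{1,\dots,n\}$, independent of the data, and let $\bar Y$ be the mean of all responses. Let $U_j$ be the supremum over $x\in B$ of the absolute Student ratio of
$$\{Y_{\tau_j(i)}-\bar Y:\ i\in\mathcal N(x)\}.$$
No residuals are formed, because the errors swamp the permuted values of a bounded $m$.

**THEOREM 4.2.** *Assume the conditions of Theorem 2.10, and let $m$ be bounded. Let $c_n$ be the $l$th largest of $U_1,\dots,U_N$. Then*
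$$P\{|m_n(x)-m(x)|\le c_ns_n(x)/k\ \text{ for all }x\in B\}\to1-\frac l{N+1}.$$
*Moreover, $\int_Bc_ns_n(x)k^{-1}dx=O_p(k^{-1+1/\alpha+\varepsilon})$ for every $\varepsilon>0$.*

PROOF. Assume $p\le q$, and let $\tau_0$ be the identity. Let $V_j$ be the value of $\|R_n\|_B^2/2$ computed from the errors $(Z_{\tau_j(i)})_{i\le n}$. The variables $V_0,\dots,V_N$ are exchangeable.

Write $Y_{\tau_j(i)}-\bar Y=Z_{\tau_j(i)}+e_i$, where $e_i=m(X_{\tau_j(i)})-\bar m-\bar Z$ and bars denote sample means. Hoeffding's (1963) exponential bound for bounded variables holds for sampling without replacement. With a union bound over the sets $\mathcal N(x)$, it gives
$$\sup_x\Big|\sum_{i\in\mathcal N(x)}[m(X_{\tau_j(i)})-\bar m]\Big|=O_p(\sqrt{k\log n}).$$
Also $k\bar Z=O_p(k^{1/\alpha}(k/n)^{1-1/\alpha}n^\varepsilon)$ for every $\varepsilon>0$. So Lemma 2.9 gives $U_j^2/2=V_j+o_p(1)$, and Theorem 2.10 gives $\|T_n\|_B^2/2=V_0+o_p(1)$. The coverage statement will follow from exchangeability once we exclude near ties, that is, once we prove
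$$\lim_{\varepsilon\downarrow0}\limsup_nP(|V_0-V_1|\le\varepsilon/2)=0.\tag{4.2}$$

The variables $V_j-t_n^2/2$ are tight. A pair of values within $\varepsilon/2$ of each other in a bounded range lies in one of $O(1/\varepsilon)$ fixed intervals of length $\varepsilon$. So it suffices to show, for $u=t_n^2/2+y$, that
$$\limsup_nP\{V_0,V_1\in(u,u+\varepsilon]\}\le C\varepsilon^2,\tag{4.3}$$
with one constant $C$ for all $y$ in a given bounded set.

Use the 1-cells $\Gamma\subset B$ from the proof of Theorem 2.1. Let $\varphi_\Gamma$ be the indicator that $A(\Gamma)$ occurs and that $M(\mathcal N(x))\le u+\varepsilon$ throughout $\Gamma$. Let $\Xi$ be the sum of these indicators, including those for the opposite sign if $p=q$. As in that proof, $V_0\in(u,u+\varepsilon]$ implies $\Xi\ge1$, apart from an event of probability $o(1)$. Lemmas 2.5 and 2.7, at the levels $u$ and $u+\varepsilon$, give $E\Xi\le C\varepsilon+o(1)$.

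Let a tilde denote the average over all permutations of $Z_1,\dots,Z_n$. The probability in (4.3) is at most
$$E[\Xi(Z)\,\Xi(Z\circ\tau_1)]+o(1)=(E\Xi)^2+\operatorname{Var}\tilde\Xi+o(1).$$
There are $O(L\log^dL)$ cells. Hence (4.3) will follow if each $\varphi=\varphi_\Gamma$ satisfies
$$\operatorname{Var}\tilde\varphi=O(L^{-5/2}).\tag{4.4}$$

The function $\varphi$ depends on $k'\le2k$ of the errors, and $E\varphi\le1/L$ eventually. Let $\varphi_{(j)}$ be the part of order $j$ in its Hoeffding decomposition. Averaging over permutations of these $k'$ errors preserves the order of each part and does not increase its variance. Passing from that symmetric kernel to the $U$-statistic $\tilde\varphi$ multiplies the variance of order $j$ by $\binom{k'}j/\binom nj\le(2k/n)^j$ [Hoeffding (1948)]. Therefore
$$\operatorname{Var}\tilde\varphi\le(2k/n)\sigma_1^2+(2k/n)^2E\varphi,\qquad\sigma_1^2=E\varphi_{(1)}^2,\tag{4.5}$$
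where $\varphi_{(1)}=\sum_i(E[\varphi|Z_i]-E\varphi)$.

Since $\psi\le1/2$, the event $A(\Gamma)$ implies that $\psi[\mathcal N(x)\setminus\{i\}]>(1-\eta)u-1/2$ for some $x\in\Gamma$. This last event is independent of $Z_i$. By (2.7) and Lemma 2.3, its probability is at most $L^{-1+\eta+o(1)}$. As $\eta<1/4$, the independent summands of $\varphi_{(1)}$ are eventually bounded by $L^{-3/4}$. Hölder's inequality now gives
$$\sigma_1^2=E[\varphi\varphi_{(1)}]\le(E\varphi)^{3/4}(E\varphi_{(1)}^4)^{1/4}\le L^{-3/4}(3\sigma_1^4+L^{-3/2}\sigma_1^2)^{1/4}.$$
Thus $\sigma_1=O(L^{-3/4})$. With (4.5) this proves (4.4), and hence (4.2).

For the width, $c_n=O_p(\sqrt{\log n})$ and $s_n(x)\le(\sum_{\mathcal N(x)}Z_i^2)^{1/2}+C\sqrt k$. For $1\le r<\alpha$, the first term has expectation at most $(kE|Z_1|^r)^{1/r}$. Taking $r$ close to $\alpha$ completes the proof. □

Theorem 4.2 does not require uniform consistency. If $\delta<1/\alpha$, then $\|m_n-m\|_B\to\infty$ in probability. Indeed, the largest $|Z_i|$ with $X_i\in B$ is $n^{1/\alpha+o_p(1)}$, while the other errors in $\mathcal N(X_i)$ sum to $O_p(k)$. The band keeps its level by widening near such observations, and its average width still tends to zero.

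Put $\beta=1-1/\alpha$. As $\delta$ approaches its upper limit, the exponent of $1/n$ in our bound on the average width approaches $2\beta/(2+d\beta)$. This exceeds $2\beta/(2+d)$, the limit as $r\uparrow\alpha$ of the best exponent for the uniform error in Mukerjee (1993, Remarks 2.11).

## 5. Concluding remarks.

After Studentization, the largest deviation of the nearest neighbor estimator has a Gumbel limit under stable-type errors, with a scale governed by the single number $\theta$. The two unknown stable parameters enter the limit, but they need not be estimated to obtain a band of the correct asymptotic level.

The proofs of the theorems use the design only through (2.14). They therefore cover fixed or dependent designs that satisfy (2.14) for a density as in (2.2), provided the errors are i.i.d. and independent of the design.

We have not found a closed form for $H$ or a rate of convergence for the coverage. The case $\alpha=2$ is not treated. Nor are errors whose law varies with $x$, since both the ratio limit theorem and the permutation argument use exchangeability.

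## REFERENCES

ARRATIA, R., GOLDSTEIN, L. and GORDON, L. (1989). Two moments suffice for Poisson approximations: The Chen–Stein method. *Ann. Probab.* **17** 9–25.

BENJAMINI, Y. (1983). Is the $t$ test really conservative when the parent distribution is long-tailed? *J. Amer. Statist. Assoc.* **78** 645–654.

BICKEL, P. J. and ROSENBLATT, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

BJERVE, S., DOKSUM, K. A. and YANDELL, B. S. (1985). Uniform confidence bounds for regression based on a simple moving average. *Scand. J. Statist.* **12** 159–169.

BOUCHERON, S., BOUSQUET, O. and LUGOSI, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

BREIMAN, L. (1968). *Probability.* Addison-Wesley, Reading, MA.

CHAN, H. P. (2009). Maxima of moving sums in a Poisson random field. *Adv. in Appl. Probab.* **41** 647–663.

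CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42** 1564–1597.

CHUNG, K. L. and ERDŐS, P. (1951). Probability limit theorems assuming only the first moment. I. *Mem. Amer. Math. Soc.* **6**.

CSÖRGŐ, M. and SHAO, Q.-M. (1994). A self-normalized Erdős–Rényi type strong law of large numbers. *Stochastic Process. Appl.* **50** 187–196.

GRIFFIN, P. S. and KUELBS, J. D. (1989). Self-normalized laws of the iterated logarithm. *Ann. Probab.* **17** 1571–1601.

HÄRDLE, W. (1989). Asymptotic maximal deviation of $M$-smoothers. *J. Multivariate Anal.* **29** 163–179.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

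JING, B.-Y., SHAO, Q.-M. and ZHOU, W. (2004). Saddlepoint approximation for Student's $t$-statistic with no moment conditions. *Ann. Statist.* **32** 2679–2711.

JOHNSTON, G. J. (1982). Probabilities of maximal deviations for nonparametric regression function estimates. *J. Multivariate Anal.* **12** 402–414.

LIU, W. and WU, W. B. (2010). Simultaneous nonparametric inference of time series. *Ann. Statist.* **38** 2388–2421.

LOGAN, B. F., MALLOWS, C. L., RICE, S. O. and SHEPP, L. A. (1973). Limit distributions of self-normalized sums. *Ann. Probab.* **1** 788–809.

MUKERJEE, H. (1993). Nearest neighbor regression with heavy-tailed errors. *Ann. Statist.* **21** 681–693.

PICKANDS, J., III (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* **145** 51–73.

SHAO, Q.-M. (1997). Self-normalized large deviations. *Ann. Probab.* **25** 285–328.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

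WALTHER, G. and PERRY, A. (2022). Calibrating the scan statistic: Finite sample performance versus asymptotics. *J. R. Stat. Soc. Ser. B* **84** 1608–1639.
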